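# Linear Gradient Correction under Overlap-Aware Aggregation: The Exact 1/T Barrier for Strongly Convex Federated Submodel Training

Claude

*Autonomous unpublished manuscript*

## Abstract

System-heterogeneous federated learning commonly averages each parameter over the sampled clients that trained it. FedLAGC combines this overlap-aware aggregation with a gradient correction and leaves the best correction schedule open. We determine how much any *linear* correction can achieve. A method is linear if it combines gradients, memory and messages coordinate by coordinate, using preset coefficients shared within each resource level. Memory, local steps and the number of messages are unrestricted. We assume fixed masks, exact gradients, uniform client sampling and at least two clients per level.

For smooth, strongly convex masked objectives, the optimal worst-case expected squared gradient norm after $T$ rounds is $(\Gamma(\alpha)+o(1))/T$. Here $\alpha$ is the initial fraction of rounds in which the correction is active, and $\Gamma$ is explicit. Apart from degenerate cohort sizes, $\Gamma(\alpha)$ is positive for every $\alpha$ once clients disagree on a parameter trained by at least three of them but not by all. Linear correction then saves only a constant factor in rounds, although it converges geometrically when the server uses a fixed denominator. The lower bound also holds for FedLAGC with its adaptive masks and straight-through gradients, in a local limit around an initialization with stable masks.

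## Introduction

Federated learning (FL) trains a shared model on clients that keep their data private (McMahan et al. 2017). When clients differ in capacity, each can train a submodel that fits its budget (Diao, Ding, and Tarokh 2021; Wu et al. 2024). The server then usually averages each parameter over the sampled clients whose submodels contain it. This rule is called *overlap-aware aggregation*.

FedLAGC (Hu et al. 2026) adds a gradient correction to this pipeline. Each client accumulates its past updates in a vector and uses that vector to adjust later gradients. The correction is active for the first quarter of training. The convergence theorem concerns the remaining rounds and gives $\mathcal O(1/\sqrt T)$ plus pruning terms for non-convex losses. The authors list better schedules, better correction factors and acceleration as future work.

Experience with full models suggests that much can be gained. With exact gradients and strongly convex losses, control variates turn the $1/T$ error caused by client sampling into geometric convergence (Karimireddy et al. 2020).

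In this work, we show that overlap-aware aggregation prevents this improvement for all linear corrections. A client that sends $u$ moves a parameter by $u/m$, where $m$ is the number of sampled clients that hold the parameter. For a pruned parameter, $m$ is random even when the cohort size is fixed. The client updates its memory without knowing $m$, so its record differs from what the server applied. We prove that later linear processing cannot remove the resulting error, and we compute how much of it must remain.

Our contributions are as follows. They assume exact gradients, uniform sampling, and at least two clients per resource level.

- We prove a lower bound for every horizon and every linear method with fixed masks (Theorem 1). The hard instances are separable quadratics on which pruning causes no bias.
- We construct a correction with one memory vector per client that attains the leading constant on all smooth, strongly convex masked objectives (Theorem 2).
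- We derive an $\Omega(1/\sqrt T)$ bound on the convex objective gap whenever $\Gamma(\alpha)>0$. We also transfer Theorem 1 to FedLAGC with arbitrary schedules, in a local limit (Corollaries 1 and 2).

We do not determine the optimal rate for non-convex losses, and we do not study the pruning terms.

## Related Work

This section reviews gradient correction and the closest lower bounds.

### Gradient Correction in Federated Learning

SAGA (Defazio, Bach, and Lacoste-Julien 2014) and SCAFFOLD (Karimireddy et al. 2020) converge geometrically by maintaining the exact average of stored vectors. Ying, Li, and Yang (2025) obtain geometric convergence under arbitrary participation with a server that sums the uploaded increments. For submodels, Ding et al. (2022) rescale coordinates by their population coverage, and Wang et al. (2023) reuse stored client updates.

The lower bounds of Karimireddy et al. (2020) and Tovmasyan et al. (2026) concern FedAvg and constant-stepsize SCAFFOLD, respectively. To our knowledge, no earlier bound shows that normalizing by a random count obstructs a whole class of methods with client memory.

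### Lower Bounds for Anonymous Optimization and Averaging

The closest results concern sums of $N$ functions whose indices are hidden. Arjevani (2017) proves that $\Omega(N^2)$ oracle calls are needed for high accuracy. Arjevani et al. (2020) prove an $\Omega(1/\epsilon)$ bound for constant-stepsize SGD and SVRG with empirical gradient averages, and they recover geometric convergence by nonlinear rounding. In their model, no memory is attached to individual functions. Our bound allows unlimited memory at every client and arbitrary time-varying coefficients. It holds for every $T$ and has the exact leading constant.

In distributed averaging, Frasca and Hendrickx (2013) bound the error of random updates that preserve the average only in expectation. Liang, Song, and Yuan (2025) achieve exact averaging with time-varying row-stochastic weights by using node identities.

We borrow three ideas. The restriction to preset coefficients follows the oblivious algorithms of Arjevani (2017). Linearizing a nonlinear method to obtain a lower bound follows Olshevsky and Tsitsiklis (2010). Our algorithm estimates a gradient at an anchor and then runs a corrected inner loop, as in streaming SVRG (Frostig et al. 2015). Its new component is the estimator at the anchor.

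## Proposed Framework

### Overview

There are $N$ clients, partitioned into resource levels of sizes $N_j\ge2$. Clients in one level share a fixed mask $M^n\in\{0,1\}^d$, and different levels may have the same mask. Client $n$ has loss $F^n$. The masked objective is

$$f(\theta)=\frac1N\sum_{n=1}^N f_n(\theta),\qquad f_n(\theta)=F^n(\theta\odot M^n).$$

Let $C_i$ be the set of clients whose masks contain coordinate $i$. Put $K_i=|C_i|$ and $q_i=K_i/N$. We discard coordinates with $K_i=0$.

Training starts at $\theta^0$. In each round $t=0,\dots,T-1$, the server independently draws a uniform set $S^t$ of $s$ clients, where $1\le s<N$. Put $\rho=s/N$ and $m_i^t=|S^t\cap C_i|$. When the clients send vectors $u_n$, the server receives

$$\mathrm{Agg}_t(u)_i=\varphi(m_i^t)\sum_{n\in S^t\cap C_i}u_{n,i},$$

where $\varphi(0)=0$ and $\varphi(m)>0$ for $m\ge1$. Overlap-aware aggregation is $\varphi(m)=1/m$. Theorems 1 and 2 hold for every $\varphi$.

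### Linear Gradient Correction

A *linear operation* forms $a_0+\sum_k a_k\odot v_k$ from available vectors $v_k\in\mathbb R^d$.

**Definition 1.** In a *linear method*, the server holds a finite list of vectors, initially $\theta^0$. Each client holds a finite list called its memory, initially zero. A round proceeds as follows.

1. Each sampled client receives the server's list. It performs finitely many linear operations and evaluations of $\nabla f_n$ at available vectors. This produces its messages and its new memory.
2. Other clients may update their memory by such steps, but send nothing.
3. The server receives $\mathrm{Agg}_t$ of each message and updates its list by linear operations.

The output $\theta^{\rm out}$ is a designated vector in the server's final list. All steps and coefficients are fixed before training. They may depend on $T$, the round, the level, $\theta^0$, and known constants of the system and problem class. They may not depend on the sampled sets or on a client's identity within its level.

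The method is *$\alpha$-scheduled*, for $\alpha\in[0,1]$, if messages in rounds $t\ge\lfloor\alpha T\rfloor$ do not use client memory.

Thus $\alpha=1$ imposes no restriction, and $\alpha=0$ describes stateless clients. The definition covers local steps, momentum, extrapolation, iterate averaging, control variates and ADMM-type dual updates, provided that all uploads pass through $\mathrm{Agg}_t$. FedLAGC with frozen masks and frozen straight-through factors is a $\tfrac14$-scheduled linear method.

### Coverage Constants

Let $m$ have the hypergeometric law of $m_i^t$, and set

$$w_i(m)=\frac{m(K_i-m)}{K_i-1},\qquad \gamma_i=\mathbb E[m\varphi(m)].$$

Define

$$c_i(0)=\frac{\mathbb E[w_i(m)\varphi(m)^2]}{\gamma_i^2},\qquad 
c_i(1)=\min_{\omega\in\mathbb R}\frac{\mathbb E[w_i(m)(\varphi(m)-\omega)^2]}{\gamma_i^2}.$$

The minimizer is $\omega_i=\mathbb E[w_i\varphi]/\mathbb E[w_i]$. We have $c_i(0)>0$ and $c_i(1)\le c_i(0)$. For $0<\alpha<1$, define $c_i(\alpha)$ by

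$$\frac1{c_i(\alpha)}=\frac{\alpha}{c_i(1)}+\frac{1-\alpha}{c_i(0)},$$

with $c_i(\alpha)=0$ when $c_i(1)=0$.

The possible counts with $w_i(m)>0$ are the integers from $\max\{1,s-N+K_i\}$ to $\min\{s,K_i-1\}$. Hence $c_i(1)=0$ exactly when $\varphi$ is constant on this range. For overlap-aware aggregation,

$$c_i(1)>0\iff 2\le s\le N-2\ \text{ and }\ 3\le K_i\le N-1. \tag{1}$$

### Record-and-Settle Correction

We now describe the method that attains these constants. Write $\mathcal A_t(u)_i=(q_i/\gamma_i)\,\mathrm{Agg}_t(u)_i$. If each $u_n$ is supported on $M^n$, then $\mathbb E\mathcal A_t(u)=\frac1N\sum_nu_n$.

For fixed $\alpha$ and large $T$, put

$$k=\lceil T^{3/4}\rceil,\quad \eta=T^{-2/3},\quad T_1=\lfloor\alpha T\rfloor-3k,\quad T_0=\lfloor(1-\alpha)T\rfloor-2k.$$

**Stage 1 (warm start).** Run $k$ rounds of $\theta\leftarrow\theta-\eta\mathcal A_t\big((\nabla f_n(\theta))_n\big)$ and call the result $\hat\theta$. The server keeps broadcasting $\hat\theta$, so any sampled client can recompute $g_n=\nabla f_n(\hat\theta)$.

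**Stage 2 (record and settle; skipped if $\alpha=0$).** For $T_1$ rounds, a sampled client sends $g_n$ and records $\lambda_n\leftarrow\lambda_n+g_n/T_1$. For $k$ further rounds, a sampled client sends $\lambda_n-\rho g_n$ and leaves $\lambda_n$ unchanged. The server forms

$$\hat g^{(1)}_i=\frac1{T_1}\sum_{t\in\rm record}\mathcal A_t(g)_i-\frac{\omega_iK_i}{\gamma_i k}\sum_{t\in\rm settle}\mathcal A_t(\lambda-\rho g)_i .$$

The second sum is a control variate. It reports how far each client's total contribution deviated from its expectation.

**Stage 3 (plain averaging; skipped if $\alpha=1$).** Average $\mathcal A_t(g)$ over $T_0$ rounds to obtain $\hat g^{(0)}$.

**Stage 4 (final solve).** Put $\hat g_i=(1-\pi_i)\hat g_i^{(1)}+\pi_i\hat g_i^{(0)}$, where $\pi_i=(1-\alpha)c_i(\alpha)/c_i(0)$. A skipped stage has weight zero. Starting at $\hat\theta$, run $k$ rounds of

$$\theta\leftarrow\theta-\eta\Big[\mathcal A_t\big((\nabla f_n(\theta)-g_n)_n\big)+\hat g\Big],$$

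and output the result.

This is an $\alpha$-scheduled linear method that uses at most $T$ rounds. Each client stores one vector. When sampled, it uploads one vector and evaluates at most two gradients.

## Convergence Analysis

This section states the results. All proofs are in the Appendix.

Fix $a>0$ and numbers $D_i,\zeta_i\ge0$. Choose vectors $b_n$ such that, within every level contained in $C_i$, the entries $b_{n,i}$ have empirical mean $D_i$ and empirical variance $\zeta_i^2/a^2$. This is possible because $N_j\ge2$. Consider the two instances

$$F^n(\theta)=f_n(\theta)=\frac a2\big\|M^n\odot(\theta-\theta^0\mp b_n)\big\|^2. \tag{2}$$

For these losses, the masked objective equals the standard FL objective. Its minimizer is $\theta^*=\theta^0\pm D$, and $\frac1{K_i}\sum_{n\in C_i}(\partial_if_n(\theta^*))^2=\zeta_i^2$.

**Theorem 1.** *Choose the sign in (2) uniformly at random. For every $T\ge1$, every $\alpha$-scheduled linear method, and every $i$ with $D_i>0$,*

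$$\mathbb E\big(\partial_i f(\theta^{\rm out})\big)^2\ \ge\ \frac{q_i^2\,c_i(\alpha)\,\zeta_i^2}{T+c_i(\alpha)\zeta_i^2/(aD_i)^2}. \tag{3}$$

For the matching upper bound, let $\mathcal P$ be the class of problems that satisfy three conditions:

- Every $\nabla f_n$ is $L$-Lipschitz.
- The objective $f$ is $\mu$-strongly convex, and its minimizer satisfies $\|\theta^*-\theta^0\|\le R$.
- For every $i$, $\frac1{K_i}\sum_{n\in C_i}(\partial_if_n(\theta^*))^2\le\zeta_i^2$.

We assume $R>0$ and $0<\mu\le Lq_{\min}$, where $q_{\min}=\min_iq_i$. The class is empty for larger $\mu$.

**Theorem 2.** *Fix the system, the class $\mathcal P$, and $\alpha\in[0,1]$. With the infimum taken over $\alpha$-scheduled linear methods with $T$ rounds,*

$$\lim_{T\to\infty}\ T\cdot\inf\ \sup_{\mathcal P}\ \mathbb E\|\nabla f(\theta^{\rm out})\|^2\ =\ \Gamma(\alpha):=\sum_{i=1}^d q_i^2\,c_i(\alpha)\,\zeta_i^2 .$$

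*The record-and-settle correction attains this limit without knowing $L$, $\mu$, $R$ or $\zeta$.*

The value $\Gamma(0)$ is the variance of the aggregated gradient at $\theta^*$, which is the classical constant of averaged SGD (Polyak and Juditsky 1992). Client memory replaces a weighted second moment of $\varphi(m)$ by its weighted variance, and Theorem 1 shows that it can do no more.

Choosing the curvature as a function of $T$ gives a slower rate for convex problems.

**Corollary 1.** *Suppose $Z=\sum_ic_i(\alpha)\zeta_i^2>0$ and $T\ge Z/(LR)^2$. For every $\alpha$-scheduled linear method, some instance (2) with $a\le L$ and $\|D\|=R$ satisfies*

$$\mathbb Ef(\theta^{\rm out})-f(\theta^*)\ge\frac{q_{\min}R}{4}\sqrt{\frac ZT}.$$

FedLAGC itself is nonlinear, because its masks and straight-through factors depend on the model. Call $\theta^0$ *regular* if it has no zero entry and, near $\theta^0$, the extracted masks are constant and the layer thresholds are continuous. This holds when the magnitudes within each layer are nonzero and distinct and the rounded layer budgets are locally constant.

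**Corollary 2.** *Let $\theta^0$ be regular, and use its masks in (2). Run FedLAGC with exact gradients, any number of local steps, and any fixed real sequences of learning rates $\eta_t$, correction factors $\beta_t$ and schedule values $h(t)$. Replace $b_n$ by $\varepsilon b_n$ and choose the sign uniformly. For every $T\ge1$ and every $i$ with $D_i>0$,*

$$\lim_{\varepsilon\downarrow0}\varepsilon^{-2}\,\mathbb E\big(\partial_if(\theta^T)\big)^2$$

*is at least the right side of (3) with $\varphi(m)=1/m$ and $\alpha=1$. For the published schedule, the bound holds with $\alpha=1/4$.*

The rescaled instance has heterogeneity $\varepsilon\zeta$ and initial distance $\varepsilon\|D\|$. Suppose that (1) holds for some coordinate. Then no schedule gives FedLAGC a guarantee of the form $o(1/T)\cdot(\|\zeta\|^2+R^2)$ for all $\zeta$ and $R$, even on quadratics.

The obstruction comes from the denominator. The next statement is the standard SAGA guarantee, included for comparison.

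**Proposition 1.** *If $\varphi(m)=1/s$ for all $m\ge1$, then a linear method with one memory vector and one message per client achieves $\sup_{\mathcal P}\mathbb E\|\nabla f(\theta^T)\|^2=\mathcal O\big((1-\min\{\mu^2/(6L^2),\rho/2\})^T\big)$.*

**Scope.** Theorem 1 does not cover coefficients that depend on a client's participation history, or protocols that return the aggregate to the same cohort. It also does not cover methods that move information between coordinates or use the counts outside $\mathrm{Agg}_t$.

The condition $N_j\ge2$ cannot be dropped. If every client has its own rule, the server can reserve a block of rounds for each client $n$. In that block, client $n$ sends $\nabla f_n(\theta^0)-y$, the others send zero, and the server adds the overlap-aware average to $y$, starting from $y=0$. Each participation of $n$ multiplies the error of $y$ by at most $1-1/s$. This determines the minimizer of (2) to exponential accuracy.

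## Numerical Values

Table 1 evaluates the constants for the system {1-1/4-1/16-1/64}_{10-20-30-40} of Hu et al. (2026), which has $N=100$ and $s=10$. Nested masks give coverages $K\in\{10,30,60,100\}$. The entries are rounded hypergeometric sums for $\varphi(m)=1/m$.

| Coverage $K$ | $c(0)$ | $c(1)$ | $c(0)/c(1/4)$ | $c(0)/c(1)$ |
|---|---|---|---|---|
| 10 | 1.14 | 0.160 | 2.5 | 7.1 |
| 30 | 0.402 | 0.0854 | 1.9 | 4.7 |
| 60 | 0.166 | 0.0124 | 4.1 | 13.3 |
| 100 | 0.0909 | 0 | $\infty$ | $\infty$ |

*Table 1: Coverage constants and the optimal gain from correction.*

Suppose the heterogeneity lies on parameters of one coverage. By Theorem 2, the last two columns give the factor by which the best linear correction reduces the number of rounds, relative to the best stateless linear method, as the target error tends to zero. For parameters held only by the ten largest clients, the factor is 2.5 when correction stops after a quarter of training, and 7.1 without a cutoff. In this system, the gain is unbounded only for parameters that every client retains. These ratios concern worst-case optimization error and do not predict test accuracy.

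## Conclusion

We determined the exact asymptotic value of linear gradient correction for smooth, strongly convex submodel training with fixed masks. Under condition (1), overlap-aware aggregation forces a $1/T$ error on heterogeneous data, whatever the schedule, acceleration or amount of memory. One recorded vector per client attains the best constant, and a fixed denominator restores geometric convergence. The optimal non-convex rate and the power of history-dependent coefficients remain open.

## Appendix

When a coordinate $i$ is fixed, we drop its index. For $X\in\mathbb R^C$, write $\bar X=\frac1K\sum_{n\in C}X_n$ and $\operatorname{var}(X)=\frac1K\sum_{n\in C}(X_n-\bar X)^2$. The symbol $\operatorname{Var}$ denotes variance over the sampling. The $\sigma$-field $\mathcal F_t$ is generated by $S^0,\dots,S^{t-1}$.

### A Sampling Inequality

Given its size $m$, the set $S^t\cap C$ is a uniform $m$-subset of $C$. The formulas for sampling without replacement give

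$$\mathbb E\Big[\sum_{n\in S^t\cap C}X_n\,\Big|\,m\Big]=m\bar X,\qquad \operatorname{Var}\Big(\sum_{n\in S^t\cap C}X_n\,\Big|\,m\Big)=w(m)\operatorname{var}(X). \tag{4}$$

**Lemma 1.** *For fixed $X,Y\in\mathbb R^C$,*

$$\operatorname{Var}\Big(\sum_{n\in S^t\cap C}\big(\varphi(m)X_n+Y_n\big)\Big)\ge\gamma^2c(1)\operatorname{var}(X).$$

*If $Y=0$, the inequality holds with $c(0)$ in place of $c(1)$.*

*Proof.* Condition on $m$ and apply (4). The variance is at least

$$\frac1K\sum_{n\in C}\mathbb E\Big[w(m)\big(\varphi(m)(X_n-\bar X)+Y_n-\bar Y\big)^2\Big].$$

If $X_n\ne\bar X$, take $\omega=-(Y_n-\bar Y)/(X_n-\bar X)$ in the definition of $c(1)$. The $n$-th expectation is then at least $\gamma^2c(1)(X_n-\bar X)^2$. This is also true when $X_n=\bar X$. If $Y=0$, the expectation equals $\gamma^2c(0)(X_n-\bar X)^2$. ∎

### Proof of Theorem 1

Fix the coordinate and put $\sigma=\zeta/a$. We may assume $c(\alpha)\sigma^2>0$, since otherwise (3) is trivial.

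**Step 1: reduction to a linear system.** On (2), coordinate $i$ of a gradient is an affine function of $b_{n,i}$ and of coordinate $i$ of the query. Linear operations and aggregation also act coordinatewise. Hence coordinate $i$ evolves on its own, and only clients in $C$ affect the server.

For each sampling sequence, the output coordinate is affine in $b$. Write it as $\theta^0_i+o_0\pm o$, where $o$ is linear in $b$ and $o_0$ does not depend on $b$. Averaging over the sign gives

$$\mathbb E(\theta^{\rm out}_i-\theta^*_i)^2=\mathbb Eo_0^2+\mathbb E(o-D)^2\ge\mathbb E(o-D)^2. \tag{5}$$

Let $x^t$ and $z_n^t$ be the parts of the server's list and of client $n$'s memory that are linear in $b$. They start at zero. Writing $j=j(n)$ for the level of $n$, they satisfy

$$x^{t+1}=A^tx^t+\varphi(m^t)\sum_{n\in S^t\cap C}U_j^t(x^t,z_n^t,b_n),$$

$$z_n^{t+1}=V_j^t(x^t,z_n^t,b_n)+\mathbf 1[n\in S^t]\,W_j^t(x^t,z_n^t,b_n).$$

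Here $A^t,U_j^t,V_j^t,W_j^t$ are deterministic linear maps, and the server's coefficients on the messages are absorbed into $U_j^t$. Also $o=\langle P^T,x^T\rangle$ for a fixed vector $P^T$. For $t\ge\tau:=\lfloor\alpha T\rfloor$, the map $U_j^t$ ignores its memory argument.

Put $y^t=(x^t,(z_n^t)_{n\in C})$. Then

$$\mathbb E[y^{t+1}\mid\mathcal F_t]=\bar A^ty^t+\bar B^tb.$$

The deterministic matrices $\bar A^t$ and $\bar B^t$ are obtained by replacing $\varphi(m^t)\mathbf 1[n\in S^t]$ by $\gamma/K$ in the first recursion, and $\mathbf 1[n\in S^t]$ by $\rho$ in the second.

Define $\ell^T=(P^T,0)$ and $\ell^t=(\bar A^t)^\top\ell^{t+1}$. Write $\ell^t=(P^t,(Q_n^t)_{n\in C})$. Backward induction gives $Q_n^t=0$ for $t\ge\tau$.

**Step 2: the variance of the output.** Telescoping $\langle\ell^t,y^t\rangle$ gives

$$o-\mathbb Eo=\sum_{t<T}\big\langle\ell^{t+1},\,y^{t+1}-\mathbb E[y^{t+1}\mid\mathcal F_t]\big\rangle .$$

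The summands are orthogonal martingale differences. Up to an $\mathcal F_t$-measurable term, the $t$-th summand equals $\sum_{n\in S^t\cap C}(\varphi(m^t)X_n^t+Y_n^t)$, where

$$X_n^t=\langle P^{t+1},U_j^t(x^t,z_n^t,b_n)\rangle,\qquad Y_n^t=\langle Q_n^{t+1},W_j^t(x^t,z_n^t,b_n)\rangle.$$

These quantities are $\mathcal F_t$-measurable and are defined for every $n\in C$, whether or not $n$ is sampled. Moreover, $Y^t=0$ for $t\ge\tau$.

Put $c_t=c(1)$ for $t<\tau$ and $c_t=c(0)$ otherwise. Apply Lemma 1 conditionally on $\mathcal F_t$, and then Jensen's inequality to the convex function $\operatorname{var}$:

$$\operatorname{Var}(o)\ge\gamma^2\sum_{t<T}c_t\,\mathbb E\operatorname{var}(X^t)\ge\gamma^2\sum_{t<T}c_t\operatorname{var}(\mathbb EX^t). \tag{6}$$

**Step 3: the mean of the output.** We show that the same coefficients control both the right side of (6) and $\mathbb Eo$. Consider the mean memory that a client would have if the server always broadcast zero:

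$$\hat z_n^0=0,\qquad \hat z_n^{t+1}=(V_j^t+\rho W_j^t)(0,\hat z_n^t,b_n).$$

The vector $\hat z_n^t$ equals $b_n$ times a vector that depends only on $j$ and $t$. So there are scalars $v_j^t$ with

$$\langle P^{t+1},U_j^t(0,\hat z_n^t,b_n)\rangle=v_j^t\,b_n.$$

Put $v^t=\sum_j(N_j/K)v_j^t$, where the sum runs over the levels contained in $C$.

The remainder $e_n^t=\mathbb Ez_n^t-\hat z_n^t$ satisfies $e_n^0=0$ and

$$e_n^{t+1}=(V_j^t+\rho W_j^t)(\mathbb Ex^t,e_n^t,0).$$

It is therefore the same for all clients in a level. It follows that $\mathbb EX_n^t$ equals $v_j^tb_n$ plus a term that is constant within each level. Keeping only the variance within levels, we obtain

$$\operatorname{var}(\mathbb EX^t)\ge\sigma^2\sum_j\frac{N_j}K(v_j^t)^2\ge\sigma^2(v^t)^2. \tag{7}$$

Next, the vector $\tilde y^t=(\mathbb Ex^t,(e_n^t)_{n\in C})$ starts at zero and satisfies

$$\tilde y^{t+1}=\bar A^t\tilde y^t+\Big(\frac\gamma K\sum_{n\in C}U_j^t(0,\hat z_n^t,b_n),\ 0\Big).$$

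Every level has mean $D$, so

$$\langle\ell^{t+1},\tilde y^{t+1}\rangle-\langle\ell^t,\tilde y^t\rangle=\frac\gamma K\sum_{n\in C}v_{j(n)}^tb_n=\gamma Dv^t.$$

Since $\langle\ell^T,\tilde y^T\rangle=\mathbb Eo$, summing over $t$ gives

$$\mathbb Eo=\Lambda D,\qquad \Lambda:=\gamma\sum_{t<T}v^t. \tag{8}$$

**Step 4: combining mean and variance.** Because $\tau\le\alpha T$ and $c(1)\le c(0)$, we have $\sum_t1/c_t\le T/c(\alpha)$. By (6), (7) and the Cauchy–Schwarz inequality,

$$\operatorname{Var}(o)\ge\frac{\sigma^2\Lambda^2}{\sum_t1/c_t}\ge\nu\Lambda^2,\qquad \nu:=\frac{c(\alpha)\sigma^2}T.$$

Together with (8), this gives

$$\mathbb E(o-D)^2\ge(1-\Lambda)^2D^2+\nu\Lambda^2\ge\frac{\nu D^2}{\nu+D^2}=\frac{c(\alpha)\sigma^2}{T+c(\alpha)\sigma^2/D^2}.$$

Finally, $\partial_if(\theta)=qa(\theta_i-\theta_i^*)$. Multiplying by $q^2a^2$ and using (5) proves (3). ∎

### Proof of Theorem 2

For the lower bound, take $a=L$ and $D_i=R/\sqrt d$ in (2). Both instances belong to $\mathcal P$, because $f$ is $Lq_{\min}$-strongly convex. Summing (3) over $i$ shows that the lower limit is at least $\Gamma(\alpha)$.

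For the upper bound, all $\mathcal O(\cdot)$ and $o(\cdot)$ terms are uniform over $\mathcal P$. There is a constant $B$, depending only on the system and $\varphi$, such that $\|\mathcal A_t(u)\|\le B\max_n\|u_n\|$. We use the following standard estimate.

**Lemma 2.** *Fix $y\in\mathbb R^d$ and $H\ge0$. Suppose $\theta_{r+1}=\theta_r-\eta v_r$, where $v_r$ has conditional mean $\nabla f(\theta_r)-\nabla f(y)$ and $\|v_r\|\le BL\|\theta_r-y\|+H$. If $\eta\le\min\{\mu/(2B^2L^2),1/\mu\}$, then*

$$\mathbb E\|\theta_k-y\|^2\le e^{-\mu\eta k}\|\theta_0-y\|^2+2\eta H^2/\mu.$$

*Proof.* By strong convexity, the conditional mean of $\|\theta_{r+1}-y\|^2$ is at most

$$(1-2\eta\mu+2\eta^2B^2L^2)\|\theta_r-y\|^2+2\eta^2H^2.$$

The first coefficient is at most $1-\eta\mu$. Iterating proves the claim. ∎

The stepsize condition holds for large $T$. Also $\eta k\ge T^{1/12}$, so $e^{-\mu\eta k}=\mathcal O(\eta)$.

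**Stage 1.** Apply Lemma 2 with $y=\theta^*$ and $H=B\sqrt N\|\zeta\|$. It gives $\mathbb E\|\hat\theta-\theta^*\|^2=\mathcal O(\eta)$.

Fix a coordinate and write $g_n$ for $\partial_if_n(\hat\theta)$, $n\in C$. At $\theta^*$, these partial derivatives have mean zero and variance at most $\zeta_i^2$. Smoothness gives $|\bar g|\le L\|\hat\theta-\theta^*\|$ and $\sqrt{\operatorname{var}(g)}\le\zeta_i+L\|\hat\theta-\theta^*\|$. Hence

$$\mathbb E\bar g^2=o(1),\qquad \mathbb E\operatorname{var}(g)\le\zeta_i^2+o(1). \tag{9}$$

Note that $\partial_if(\hat\theta)=q\bar g$.

**Stage 2.** Condition on $\hat\theta$. Given the recording rounds, the term subtracted in $\hat g^{(1)}$ has mean

$$\frac{q\omega}\gamma\sum_{n\in C}(\lambda_n-\rho g_n)=\frac{q\omega}{\gamma T_1}\sum_{t\in\rm record}\Big(\sum_{n\in S^t\cap C}g_n-\rho K\bar g\Big).$$

Put $\xi_t=(\varphi(m^t)-\omega)\sum_{n\in S^t\cap C}g_n$. Its conditional mean is $(\gamma-\omega\rho K)\bar g$. Therefore

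$$\hat g^{(1)}-q\bar g=\frac q{\gamma T_1}\sum_{t\in\rm record}\big(\xi_t-\mathbb E[\xi_t\mid\hat\theta]\big)+\delta,$$

where $\delta$ is the sampling error of the settling rounds. Given all earlier rounds, $\delta$ is an average of $k$ independent centered terms. Its conditional second moment is $\mathcal O(1/k)\sum_n(\lambda_n-\rho g_n)^2$.

Each client's number of recording rounds is binomial with parameters $T_1$ and $\rho$. Thus

$$\mathbb E[(\lambda_n-\rho g_n)^2\mid\hat\theta]=\rho(1-\rho)g_n^2/T_1,$$

and (9) gives $\mathbb E\delta^2=\mathcal O(1/(kT_1))=o(1/T)$.

Given $\hat\theta$, the variables $\xi_t$ are independent and are uncorrelated with $\delta$. By (4) and the choice of $\omega$,

$$\operatorname{Var}(\xi_t\mid\hat\theta)=\gamma^2c(1)\operatorname{var}(g)+\bar g^2\operatorname{Var}\big(m(\varphi(m)-\omega)\big).$$

Using (9) and $T_1/T\to\alpha$, we get

$$\mathbb E(\hat g^{(1)}-q\bar g)^2\le\frac{q^2c(1)\zeta_i^2+o(1)}{\alpha T}.$$

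**Stage 3.** The same calculation with $\omega=0$ gives

$$\mathbb E(\hat g^{(0)}-q\bar g)^2\le\frac{q^2c(0)\zeta_i^2+o(1)}{(1-\alpha)T}.$$

Given $\hat\theta$, the two errors are centered and independent. If $0<\alpha<1$ and $c(1)>0$, then $1-\pi=\alpha c(\alpha)/c(1)$, and

$$(1-\pi)^2\frac{c(1)}\alpha+\pi^2\frac{c(0)}{1-\alpha}=c(\alpha).$$

In the remaining cases only one estimator has nonzero weight, and its constant is again $c(\alpha)$. Summing over coordinates gives

$$\mathbb E\|\hat g-\nabla f(\hat\theta)\|^2\le\frac{\Gamma(\alpha)+o(1)}T. \tag{10}$$

Since $\mathbb E\|\nabla f(\hat\theta)\|^2=\mathcal O(\eta)$, we also have $\mathbb E\|\hat g\|^2=\mathcal O(\eta)$.

**Stage 4.** Condition on the first three stages. By strong convexity, there is a unique $y$ with $\nabla f(y)=\nabla f(\hat\theta)-\hat g$, and $\|y-\hat\theta\|\le\|\hat g\|/\mu$.

The update direction has conditional mean $\nabla f(\theta)-\nabla f(y)$. Its norm is at most

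$$BL\|\theta-\hat\theta\|+\|\hat g\|\le BL\|\theta-y\|+(1+BL/\mu)\|\hat g\|.$$

Applying Lemma 2 and taking expectations gives

$$\mathbb E\|\theta^{\rm out}-y\|^2=\mathcal O(\eta)\,\mathbb E\|\hat g\|^2=\mathcal O(T^{-4/3}).$$

By Minkowski's inequality and (10),

$$\big(\mathbb E\|\nabla f(\theta^{\rm out})\|^2\big)^{1/2}\le\Big(\frac{\Gamma(\alpha)+o(1)}T\Big)^{1/2}+\mathcal O(T^{-2/3}).$$

Squaring completes the proof. ∎

### Proof of Corollary 1

Take $a=\sqrt{Z/T}/R\le L$ and $D_i^2=c_i(\alpha)\zeta_i^2/(a^2T)$. Then $\|D\|=R$, and the denominator in (3) equals $2T$ whenever $D_i>0$. On (2),

$$f(\theta)-f(\theta^*)=\sum_i\frac{(\partial_if(\theta))^2}{2q_ia}.$$

The expected gap, averaged over the sign, is therefore at least

$$\sum_i\frac{q_ic_i(\alpha)\zeta_i^2}{4aT}\ge\frac{q_{\min}R}4\sqrt{\frac ZT}.$$

One of the two signs satisfies the bound. ∎

### Proof of Corollary 2

A local step of FedLAGC is

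$$\theta^n\leftarrow\theta^n-\eta_t\big(\kappa\odot\nabla F^n(\theta^n\odot M^{n,t})-h(t)\lambda^n\big)\odot M^{n,t}.$$

Here $\kappa_i=1+2|\theta_i^n|\tilde\theta/(|\theta_i^n|+\tilde\theta)^2$ is the straight-through factor, and $\tilde\theta\ge0$ is the threshold of the layer. The client adds $\beta_t$ times its total displacement to $\lambda^n$. The server adds the overlap-aware average of the displacements to the global model.

Fix the sign and the sampling sequence. Consider the rescaled variables

$$(\theta^t-\theta^0)/\varepsilon,\qquad M^{n,0}\odot(\theta^n-\theta^0)/\varepsilon,\qquad \lambda^n/\varepsilon.$$

We show by induction over the finitely many steps that they converge as $\varepsilon\downarrow0$. They start at zero. Suppose they converge up to some step. Then the global model, and each local model on its mask, tend to $\theta^0$.

By regularity, the masks equal $M^{n,0}$ for small $\varepsilon$. On these masks, $\kappa$ tends to its value at $\theta^0$, which depends only on the level. The gradient divided by $\varepsilon$ is an affine function of the rescaled local model, with coefficients independent of $\varepsilon$. Hence the variables also converge after the next step.

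The limits describe the linear method obtained by freezing the masks and $\kappa$, run on (2) with $\varepsilon=1$. That method is $1$-scheduled in general, and $\tfrac14$-scheduled under the published choice of $h$. There are finitely many sampling sequences, so the limit commutes with the expectation. Theorem 1 now applies. ∎

### Proof of Proposition 1

A sampled client sends $\nabla f_n(\theta)-\lambda_n$ and then sets $\lambda_n=\nabla f_n(\theta)$. The server receives the aggregate $\Delta$. It sets $\theta\leftarrow\theta-\eta(\Delta+\bar\lambda)$ and then $\bar\lambda\leftarrow\bar\lambda+\rho\Delta$, starting from $\bar\lambda=0$.

The messages are supported on the masks and the denominator is $s$. Hence $\bar\lambda=\frac1N\sum_n\lambda_n$ at all times, and $\Delta+\bar\lambda$ has conditional mean $\nabla f(\theta)$.

Put $r=\|\theta-\theta^*\|^2$, $\epsilon_n=\lambda_n-\nabla f_n(\theta^*)$ and $G=\frac1N\sum_n\|\epsilon_n\|^2$. Then

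$$\Delta+\bar\lambda=\frac1s\sum_{n\in S^t}\big(\nabla f_n(\theta)-\nabla f_n(\theta^*)\big)-\Big(\frac1s\sum_{n\in S^t}\epsilon_n-\frac1N\sum_n\epsilon_n\Big).$$

Its conditional second moment is at most $2L^2r+2G$. The values after one round therefore satisfy

$$\mathbb E[r^+\mid\mathcal F_t]\le(1-2\eta\mu+2\eta^2L^2)r+2\eta^2G,\qquad \mathbb E[G^+\mid\mathcal F_t]\le(1-\rho)G+\rho L^2r.$$

With $\eta=\mu/(6L^2)$, the potential $r+4\eta^2G/\rho$ contracts in expectation by the factor $1-\min\{\eta\mu,\rho/2\}$. Its initial value is bounded over $\mathcal P$, and $\|\nabla f(\theta)\|^2\le L^2r$. ∎
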